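# Attainable Accuracy for Minimization with a Fixed Difference Increment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs and Dennis bounded the distance by which steepest descent misses the minimizer when it uses difference quotients with a fixed increment $h$. For strongly convex functions of $n$ variables with Lipschitz gradient and condition number $\kappa$, their bound has order $h\sqrt n\,\kappa$. We ask how much of this error is forced on every algorithm that sees only exact differences $f(x)-f(y)$ with $x-y\in hZ^n$. Our results are worst-case bounds over this class, for $n,\kappa\ge2$. No deterministic algorithm using at most $\exp(n/(\sqrt\kappa\log\kappa))$ differences improves the Boggs-Dennis bound by more than an absolute constant. With a sufficiently large polynomial number of differences, the optimal deterministic error is $h\sqrt{n\kappa}\,\min\{\sqrt\kappa,n\}$, up to logarithmic factors. The optimal randomized error has order $h\sqrt{n\kappa}$, and a randomly shifted steepest descent method attains it.

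**1. Introduction.** When a function $f\colon R^n\to R$ must be minimized without its gradient, the simplest procedure is

$$x_{k+1}=x_k-t_k\Delta f(x_k,h),\qquad \Delta f(x,h)_i=\frac{f(x+he_i)-f(x)}{h}.\tag{1.1}$$

Cancellation prevents $h$ from being reduced indefinitely. Boggs and Dennis [7] therefore held it fixed, and obtained an error bound proportional to $h$ and to the condition number. If $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz and $\kappa=L/\mu$, then for $t_k=1/L$ their bound takes the form

$$\limsup_{k\to\infty}|x_k-x^*|\le\tfrac12h\sqrt n\,\kappa.\tag{1.2}$$

This concerns one iteration, and it treats the truncation error as an arbitrary perturbation. But a difference quotient is exact information about $f$. Quotients can be added along paths, taken over long baselines, or used to build models. Is the factor $\kappa$ in (1.2) a defect of steepest descent, or of the data?

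To make the question precise, we allow an algorithm to request $Q$ exact differences $f(x)-f(y)$. The point $x$ is arbitrary, and the only restriction is $x-y\in hZ^n$. This covers forward, central and higher order formulas and difference Hessians, together with any computation based on them. For $n,\kappa,Q\ge2$ we prove the following about the worst-case distance to $x^*$. Here $c$ and $C$ denote positive absolute constants.

(A) The differences determine $x^*$ to within order $h\sqrt{n\kappa}$, and no better. From a start within twice the distance (1.2), a randomized form of (1.1) reaches this accuracy in $O(\kappa\log\kappa)$ steps.

(B) Every deterministic algorithm has error at least

$$c\,h\sqrt{n\kappa}\,\min\Big\{\sqrt\kappa,\ \frac{n}{\log Q\,\log\min(n,\kappa)}\Big\}.$$

(C) From the same start as in (A), a deterministic algorithm with $Q=O(n^6\log^2(n\kappa))$ has error at most $Ch\,n^{3/2}\sqrt\kappa$.

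Thus the data are responsible only for a factor $\sqrt\kappa$. Nevertheless, up to logarithms, (1.2) is optimal among deterministic algorithms of polynomial cost for $\kappa\le n^2$, and it ceases to be optimal beyond that range.

The main result is (B). Section 2 sets up the model and proves the lower bound in (A). Section 3 constructs convex functions which reproduce finitely many differences of a quadratic but have a distant minimizer. Section 4 applies the construction in a subspace that is badly approximated by integer vectors. Section 5 gives the methods which attain the bounds.

Earlier work falls into three groups. Analyses of particular difference methods give neighborhood bounds like (1.2); see [5] and the survey [6]. Lower bounds for exact function values [9], [13], [18] concern the number of evaluations. In those models points may be arbitrarily close, so there is no floor on the accuracy. Closest to our question is the theory of adversarially perturbed values [4], [10], [11], [15], where such a floor exists. Its lower bounds rely on falsifying the answers, whereas every answer here must be exact. We know of no earlier determination of the optimal accuracy for exact differences with a fixed increment.

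Several tools are borrowed. Hiding a direction nearly orthogonal to all queries is a familiar device [3], [11], [15]. Convex envelopes of paraboloids are used for smooth extension in [1]. Lemma 4.1 is an elementary relative of the arithmetic estimates for random subspaces in [16]. The methods of Section 5 adapt randomized smoothing [12], cutting planes computed from function values [11], [14], and the method of inscribed ellipsoids [17].

**2. Difference Algorithms.** We write $|\cdot|$ for the Euclidean norm.

*Definition* 2.1. Given $0<\mu<L$ and $h>0$, let $\mathcal F$ consist of the functions $f\colon R^n\to R$ for which $f-\frac\mu2|x|^2$ and $\frac L2|x|^2-f$ are convex, and whose minimizer satisfies $|x^*|\le h\sqrt n\,\kappa$.

Such functions are differentiable, with $L$-Lipschitz gradient. By (1.2), finitely many steps of (1.1) supply an origin that meets the last condition.

*Definition* 2.2. A *difference algorithm* knows $n,\mu,L,h$. It adaptively chooses at most $Q$ pairs $x,y\in R^n$ with $x-y\in hZ^n$, receives $f(x)-f(y)$ for each, and returns a point $\hat x$. We denote by $e_{\det}(n,\kappa,Q)$ the infimum of $\sup_{f\in\mathcal F}|\hat x-x^*|$ over deterministic algorithms. We define $e_{\rm ran}(n,\kappa,Q)$ in the same way for randomized algorithms, using the expected distance.

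Only differences are counted; other computation is free. By scaling, both errors are proportional to $h$ and depend on $\mu$ and $L$ only through $\kappa$. They are nondecreasing in $\kappa$. *We take $h=1$ in all proofs.*

The first lemma shows that unused condition number can magnify an error.

LEMMA 2.3. *Let $n\ge2$, $k=\lfloor n/2\rfloor$ and $\kappa\ge9\kappa'$. For either kind of error,*

$$e(n,\kappa,Q)\ge\tfrac13\sqrt{\kappa/\kappa'}\;e(k,\kappa',Q).$$

*Proof.* Put $\rho=\frac13\sqrt{\kappa/\kappa'}\ge1$. Given $g$ in the $k$-dimensional class with constants $\mu',L'$, define

$$f(u,v,w)=g(u)+\tfrac{L'}2|u-v/\rho|^2+\tfrac{L'}2|w|^2,\qquad u,v\in R^k,\ w\in R^{n-2k}.$$

We may take $L=3L'$. Since $|u|^2+|v|^2\le3\rho^2(|u|^2+|u-v/\rho|^2)$, we may take $\mu=\mu'/(3\rho^2)$, and then $L/\mu=\kappa$. The minimizer is $(u^*,\rho u^*,0)$, of norm at most $\sqrt{2k}\,\rho\kappa'\le\sqrt n\,\kappa$. Hence $f\in\mathcal F$.

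Each permitted difference of $f$ can be computed from one permitted difference of $g$. If an algorithm for $f$ returns $(\hat u,\hat v,\hat w)$, then $\hat v/\rho$ approximates $u^*$ with at most $1/\rho$ times its error. ∎

THEOREM 2.4. *For $n,\kappa\ge2$ and every $Q$,*

$$e_{\det}(n,\kappa,Q)\ge e_{\rm ran}(n,\kappa,Q)\ge c\,h\sqrt{n\kappa}.$$

*Proof.* In any dimension $k$, the functions

$$g_\pm(u)=\sum_{i=1}^k\Big(\frac{u_i^2}2\pm\frac{\sin2\pi u_i}{12\pi^2}\Big)$$

have identical permitted differences. Their Hessians lie between $\frac23I$ and $\frac43I$. Each coordinate of the minimizer solves $u=\mp\cos(2\pi u)/(6\pi)$, so it has sign $\mp$ and modulus between $1/25$ and $1/(6\pi)$. Thus $e_{\rm ran}(k,2,Q)\ge\sqrt k/25$. This settles the case $2\le\kappa\le18$, and Lemma 2.3 with $\kappa'=2$ settles the rest. ∎

The order $h\sqrt{n\kappa}$ is attained if $Q$ is unlimited. The grid point nearest $x^*$ has $f-f(x^*)\le nLh^2/8$. Exhaustive search on the grid therefore has error at most $\frac12h\sqrt{n\kappa}$.

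**3. Convex Functions with Prescribed Differences.** The last remark shows that two members of $\mathcal F$ which differ by a periodic function have minimizers within $h\sqrt{n\kappa}$ of each other. To prove more, we need a perturbation that is periodic only on the points an algorithm examines.

Fix a symmetric positive definite matrix $H$, and write

$$\langle x,y\rangle=x^THy,\qquad\|x\|^2=\langle x,x\rangle,\qquad\phi(x)=\tfrac12\|x\|^2.$$

The dot continues to denote the Euclidean inner product. The *envelope* of a family of functions is their greatest common convex minorant.

LEMMA 3.1. *If $F$ is the envelope of finitely many quadratics with Hessian $2H$, then $F$ is finite and $\|x\|^2-F(x)$ is convex.*

*Proof.* The quadratics are bounded below, so $F$ is finite and continuous. The value $F(x)$ is the infimum of $\sum\nu_iP_i(x_i)$ over convex combinations $\sum\nu_ix_i=x$, with each $P_i$ in the family. Shifting all the $x_i$ by $\pm u$ gives $F(x+u)+F(x-u)\le2F(x)+2\|u\|^2$. Thus $\|x\|^2-F$ is midpoint convex. ∎

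From now on, $\eta=1/100$.

LEMMA 3.2. *Let $S\subset R^n$ be finite with $0\in S$, and put $Y=S+Z^n$. Let $r>0$ and $T\ge1$. Suppose that $b\in R^n$ and $\beta=H^{-1}b$ satisfy $\|\beta\|^2=Tr^2$ and*

$$|b\cdot(y-x)|\le\eta r^2\qquad(x\in S,\ y\in Y,\ \|y-x\|\le r),\tag{3.1}$$

$$|b\cdot(x'-x)|\le\eta r\|x'-x\|\qquad(x,x'\in S).\tag{3.2}$$

*Then there is a convex $F$, with $\|x\|^2-F$ convex, such that*

(i) *$F(x)-F(x')=\phi(x)-\phi(x')$ whenever $x,x'\in S$ and $x-x'\in Z^n$;*

(ii) *$F(w)\ge-b\cdot w-r^2/40$ for all $w$;*

(iii) *$F(T\beta)\le-T^2r^2/2$.*

*Proof.* For $x\in S$ let $Y_x=\{y\in Y:\|y-x\|\le r\}$, and let $Y'$ be the union of these finite sets. Define

$$P_y(w)=\phi(w)+\phi(w-y)+b\cdot(y-w),$$

$$P_*(w)=\|w-T\beta\|^2-b\cdot w+\tfrac12T^2r^2.$$

Let $F$ be the envelope of $P_*$ and the $P_y$ with $y\in Y'$. Lemma 3.1 applies to $F$. Since $b\cdot\beta=Tr^2$, the inequality $F\le P_*$ gives (iii).

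If $y\in Y_{x'}$ and $x\in S$, then (3.1) and (3.2) give

$$|b\cdot(y-x)|\le\eta r^2+\eta r\|x'-x\|\le2\eta r^2+\eta r\|y-x\|.\tag{3.3}$$

Taking $x=0$, we obtain

$$P_y(w)+b\cdot w\ge\tfrac14\|y\|^2+b\cdot y\ge-(2\eta+\eta^2)r^2\ge-r^2/40.$$

Also $P_*(w)+b\cdot w\ge0$, so (ii) holds.

To prove (i), fix $x\in S$ and let $F_x$ be the envelope of the $P_y$ with $y\in Y_x$. We have

$$P_{x+d}(x+u)=\phi(x)+\langle x,u\rangle-b\cdot u+\big[\phi(u)+\phi(u-d)+b\cdot d\big].$$

Let $\Psi$ be the envelope of the bracketed functions of $u$, for $d\in Y_x-x$. This set of vectors depends only on $x$ modulo $Z^n$. Hence so does

$$p:=\Psi(0)=F_x(x)-\phi(x).$$

It suffices to show that $F(x)=F_x(x)$.

Choose $a$ with $\Psi(u)\ge p+\langle a,u\rangle$ for all $u$. Then

$$\ell(x+u)=\phi(x)+p+\langle x+a,u\rangle-b\cdot u$$

is an affine minorant of $F_x$ that touches it at $x$. Since $F\le F_x$, we need only prove $\ell\le F$.

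Completing the square gives, for every $d$,

$$\min(P_{x+d}-\ell)=\tfrac12\|d\|^2-\tfrac14\|d+a\|^2+b\cdot d-p.\tag{3.4}$$

This is nonnegative when $x+d\in Y_x$, and in particular when $d=0$. By (3.1), the bracketed functions are at least $-\eta r^2$. Therefore

$$\tfrac14\|a\|^2\le-p\le\eta r^2,\qquad\|a\|\le r/5.\tag{3.5}$$

If $x+d\in Y'\setminus Y_x$, then $\|d\|>r$, and (3.3) gives $|b\cdot d|\le3\eta\|d\|^2$. So (3.4) is at least $(0.5-0.36-0.03)\|d\|^2>0$. Thus $\ell\le P_y$ for all $y\in Y'$.

Finally, completing the square again,

$$\min(P_*-\ell)=\tfrac12T^2r^2-T\langle a,\beta\rangle+\tfrac14\|x\|^2+\tfrac12\langle a,x\rangle-(T+1)\,b\cdot x-\big(p+\tfrac14\|a\|^2\big).$$

By (3.5), the last term contributes a nonnegative amount, and $T\langle a,\beta\rangle\le T^2r^2/5$. By (3.2) and (3.5), the two terms linear in $x$ total at least $-0.12\,Tr\|x\|$. Hence

$$\min(P_*-\ell)\ge(0.5-0.2-0.0144)\,T^2r^2>0.$$

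So $\ell\le F$, and (i) follows. ∎

**4. The Lower Bound for Deterministic Algorithms.** Condition (3.2) will be met by choosing the direction of $b$ at random. Condition (3.1) is the obstacle, because it involves lattice vectors. We want $b$ to lie in a subspace on which $H$ is very small. However, a long integer vector close to that subspace would be short in the norm $\|\cdot\|$, and would violate (3.1). We therefore need a large subspace with no such vectors.

Put $\gamma=10^{-4}$.

LEMMA 4.1. *Let $0<\delta\le1/4$ and $1\le m\le n/\log_2(1/\delta)$. There is an $m$-dimensional subspace $V$ with the following property. If $H$ equals $\delta^2I$ on $V$ and $I$ on $V^\perp$, then every $z\in Z^n$ with $\|z\|\le\gamma\sqrt n$ satisfies $|z|\le\sqrt n$.*

*Proof.* A vector that violates the conclusion has $\operatorname{dist}(z,V)\le\gamma\sqrt n$ and $\sqrt n<|z|\le\sqrt n/\delta$. It therefore lies in a shell

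$$2^j\sqrt n<|z|\le2^{j+1}\sqrt n,\qquad1\le2^j<1/\delta,$$

and satisfies $\operatorname{dist}(z,V)\le\gamma2^{-j}|z|$.

The unit cubes centered at the integer points of this shell lie in the ball of radius $2.5\cdot2^j\sqrt n$. A ball of radius $s\sqrt n$ has volume at most $(\sqrt{2\pi e}\,s)^n$. So the shell contains at most $(11\cdot2^j)^n$ integer points.

Choose $V$ uniformly at random, and note that $k=n-m\ge n/2$. By [8, Lemma 2.2], the squared length of the projection of a unit vector on a random $k$-dimensional subspace is at most $\sigma k/n$ with probability at most $(e\sigma)^{k/2}$, for $\sigma<1$. Hence, for $t\le\gamma$,

$$\Pr\{\operatorname{dist}(z,V)\le t|z|\}\le(3t)^{n-m}.$$

Since $\delta^{-m}\le2^n$, the expected number of violating vectors is at most

$$\sum_j11^n(3\gamma)^{n/2}2^{jm}\le2\big(22\sqrt{3\gamma}\big)^n<1.\qquad∎$$

LEMMA 4.2. *There are absolute constants $c_0,C_0>0$ such that, if $T\ge1$, $Q\ge2$ and $T\log(2T)\log Q\le c_0n$, then*

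$$e_{\det}(n,C_0T^2,Q)\ge40\,h\sqrt n\,T^2.$$

*Proof.* Set

$$r=\frac{\gamma\sqrt n}2,\qquad\delta=\frac{\eta\gamma}{4\sqrt T},\qquad\mu=\frac{\delta^2}{2T},\qquad L=3,\qquad m=\Big\lfloor\frac n{\log_2(1/\delta)}\Big\rfloor.$$

Then $\kappa=C_0T^2$ with $C_0=96/(\eta\gamma)^2$. Since $\log_2(1/\delta)\le C\log2T$, a small enough $c_0$ makes $m/(T\log Q)$ exceed any prescribed absolute constant. Take $V$ and $H$ from Lemma 4.1.

Run the given algorithm on $f_0=\phi+\frac\mu2|x|^2\in\mathcal F$. Let $S$ consist of the origin and both points of every query, so that $\#S\le2Q+1$. For each pair $x,x'\in S$, list the vector $x'-x$ and one vector of least norm $\|\cdot\|$ in $x'-x+Z^n$.

Choose $b$ uniformly on the sphere in $V$ of radius $\eta r^2/(2\sqrt n)$. Then $\beta=b/\delta^2$ and $\|\beta\|=|b|/\delta=\sqrt T\,r$. If $d_V$ is the orthogonal projection of $d$ on $V$, then $|b||d_V|\le\sqrt T\,r\|d\|$.

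A uniform unit vector in $R^m$ has a given coordinate exceeding $\theta$ in modulus with probability at most $2e^{-m\theta^2/2}$ [2, Lemma 2.2]. Take $\theta=\eta/(2\sqrt T)$. It follows that

$$|b\cdot d|\le\tfrac12\eta r\|d\|\quad\text{for every listed }d,\tag{4.1}$$

except with probability at most $4(2Q+1)^2\exp(-m\eta^2/(8T))$. This is less than $1$ if $c_0$ is small. Fix a vector $b$ satisfying (4.1).

Condition (3.2) is immediate. For (3.1), write $y-x=d+z$, where $d$ is a listed shortest vector in $y-x+Z^n$. Then $\|d\|\le r$ and $\|z\|\le2r$, so $|z|\le\sqrt n$ by Lemma 4.1. Hence

$$|b\cdot(y-x)|\le\tfrac12\eta r^2+|b|\sqrt n=\eta r^2.$$

Lemma 3.2 thus applies to both $b$ and $-b$, giving functions $F_\pm$. Put $f_\pm=F_\pm+\frac\mu2|x|^2$, with minimizers $x_\pm^*$. Since $H\le I$ and $\mu\le1$, these functions have the required constants $\mu$ and $L$. By (i) and induction on the queries, the algorithm behaves on $f_+$ and $f_-$ exactly as it does on $f_0$.

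We have $\frac\mu2|T\beta|^2=T^2r^2/4$, so (iii) gives $f_\pm(x^*_\pm)\le-T^2r^2/4$. Combining this with (ii),

$$\pm b\cdot x_\pm^*\ge\tfrac15T^2r^2+\tfrac\mu2|x_\pm^*|^2.$$

In particular $|x^*_\pm|\le2|b|/\mu\le\sqrt n\,\kappa$, so $f_\pm\in\mathcal F$. Moreover,

$$|x_+^*-x_-^*|\ge\frac{2T^2r^2}{5|b|}=80\sqrt n\,T^2.$$

The common output misses one of the two minimizers by at least half this distance. ∎

THEOREM 4.3. *For $n,\kappa,Q\ge2$,*

$$e_{\det}(n,\kappa,Q)\ge c\,h\sqrt{n\kappa}\,\min\Big\{\sqrt\kappa,\ \frac n{\log Q\,\log\min(n,\kappa)}\Big\}.$$

*Proof.* Let $T$ be $c_1$ times the minimum on the right, where $c_1$ is a small absolute constant. If $T<1$, the assertion follows from Theorem 2.4.

Otherwise $1\le T\le\min(n,\kappa)$, so $\log2T\le2\log\min(n,\kappa)$. With $k=\lfloor n/2\rfloor$ and $c_1$ small enough, we have

$$T\log(2T)\log Q\le2c_1n\le c_0k,\qquad9C_0T^2\le\kappa.$$

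Lemma 2.3 with $\kappa'=C_0T^2$, followed by Lemma 4.2 in dimension $k$, gives

$$e_{\det}(n,\kappa,Q)\ge\frac{\sqrt\kappa}{3\sqrt{C_0}\,T}\cdot40\sqrt k\,T^2\ge c\sqrt{n\kappa}\,T.\qquad∎$$

COROLLARY 4.4. *If $n,\kappa\ge2$ and $2\le Q\le\exp\big(n/(\sqrt\kappa\log\kappa)\big)$, then $e_{\det}(n,\kappa,Q)\ge c\,h\sqrt n\,\kappa$.*

In this range, once (1.1) has reached the distance predicted by Boggs and Dennis, no deterministic use of the differences can guarantee more than a constant improvement.

**5. Application to Specific Methods.** We now show that the lower bounds have the correct order. We will use the elementary estimate

$$0\le\Delta f(x,h)_i-\partial_if(x)\le Lh/2.\tag{5.1}$$

5.1. *Steepest Descent.* The map $x\mapsto x-\nabla f(x)/L$ is a contraction with constant $1-1/\kappa$. By (5.1), the iteration (1.1) with $t_k=1/L$ therefore satisfies

$$|x_{k+1}-x^*|\le(1-1/\kappa)|x_k-x^*|+\tfrac12h\sqrt n.$$

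This gives (1.2), which is the global form, for our class, of the estimate in [7, Section 5.1].

5.2. *Steepest Descent with Random Shifts.* Averaging $\Delta f$ over random shifts does not in general produce a gradient, because each component carries an extra average along its own axis. A suitable distribution, together with the deletion of some components, corrects this.

Let $\xi\in R^n$ have independent coordinates $\xi_i=\frac12+U_i-E_i$. Here $U_i$ is uniform on $[0,1]$, and $E_i$ is independent of it and exponential with mean $1$. Let $D(\xi)$ be the diagonal matrix whose $i$th entry is $1$ if $\xi_i\le\frac12$ and $0$ otherwise. With independent copies $\xi^k$ of $\xi$, set

$$x_{k+1}=x_k-\frac1{4L}D(\xi^k)\,\Delta f(x_k+h\xi^k,h).\tag{5.2}$$

THEOREM 5.1. *If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then (5.2) satisfies*

$$\big(\mathbf E|x_k-x^*|^2\big)^{1/2}\le e^{-k/(12\kappa)}|x_0-x^*|+3h\sqrt{n\kappa}.$$

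*In particular, $e_{\rm ran}(n,\kappa,Q)\le4h\sqrt{n\kappa}$ for $Q\ge n\lceil6\kappa\log\kappa\rceil$.*

*Proof.* We have $\mathbf E\xi=0$ and $\mathbf E|\xi|^2=13n/12$. The function $\bar f(x)=\mathbf Ef(x+\xi)$ has the same constants $\mu,L$ as $f$, and $f\le\bar f\le f+\frac{13}{24}nL$. Let $\bar x$ be its minimizer. Strong convexity of both functions gives $\mu|\bar x-x^*|^2\le\frac{13}{24}nL$, so $|\bar x-x^*|\le\frac34\sqrt{n\kappa}$.

The event $\xi_i\le\frac12$ has probability $q=1-1/e$. Conditionally on it, $\xi_i$ has the law of $\frac12-E_i$. The $i$th difference quotient is the average of $\partial_if$ over a further uniform shift along $e_i$, and this restores the original law of $\xi_i$. Consequently $g=D(\xi)\Delta f(x+\xi,1)$ satisfies

$$\mathbf Eg=q\nabla\bar f(x).$$

The variance of $\nabla f(x+\xi)$ is at most $\frac{13}{12}nL^2$. With (5.1), this gives $\mathbf E|g|^2\le2|\nabla\bar f(x)|^2+5nL^2$.

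The quantity $\nabla\bar f(x)\cdot(x-\bar x)$ is at least $|\nabla\bar f(x)|^2/L$ and at least $\mu|x-\bar x|^2$. Since $q/2-1/8>1/6$, we obtain

$$\mathbf E|x_{k+1}-\bar x|^2\le\Big(1-\frac1{6\kappa}\Big)\mathbf E|x_k-\bar x|^2+\frac{5n}{16}.$$

Hence $\mathbf E|x_k-\bar x|^2\le e^{-k/(6\kappa)}|x_0-\bar x|^2+2n\kappa$. The triangle inequality gives the first assertion, and the second follows by taking $x_0=0$. ∎

5.3. *Inscribed Ellipsoids.* For $x\in R^n$, round the coordinates down to obtain $z\in Z^n$, and put

$$\tilde f(x)=[f(z)-f(0)]+\Delta f(z,1)\cdot(x-z).$$

This costs $n+1$ differences. Both $f(x)-f(z)-\nabla f(z)\cdot(x-z)$ and $(\Delta f(z,1)-\nabla f(z))\cdot(x-z)$ lie in $[0,nL/2]$. Therefore

$$|\tilde f(x)-f(x)+f(0)|\le\epsilon:=nL/2.\tag{5.3}$$

We use these values to cut a polytope $K$. In the next two lemmas, affine coordinates are chosen so that the largest ellipsoid in $K$ is the unit ball $B$. John's theorem [2, Theorem 3.1] provides unit vectors $u_j$ and weights $\omega_j>0$ such that

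$$u_j\cdot x\le1\ \ (x\in K),\qquad\sum\omega_ju_j=0,\qquad\sum\omega_ju_ju_j^T=I.$$

By Carathéodory's theorem, $O(n^2)$ vectors suffice. Since $\sum\omega_j=n$, every $x\in K$ satisfies

$$\sum\omega_j|u_j\cdot x|=2\sum\omega_j(u_j\cdot x)_+\le2n.\tag{5.4}$$

The first lemma is a shallow-cut form of the volume estimate in [17].

LEMMA 5.2. *If $|u|=1$, every ellipsoid in $K\cap\{u\cdot x\le3/4\}$ has volume at most $e^{-1/400}\operatorname{vol}B$.*

*Proof.* Write the ellipsoid as $a+AB$, where $A$ is symmetric positive definite with eigenvalues $\lambda_i$. Suppose that $-\log\det A<1/400$. The numbers $s_j=1-u_j\cdot a-u_j^TAu_j$ are nonnegative, and $\sum\omega_js_j=n-\operatorname{tr}A$. Thus

$$-\log\det A=\sum(\lambda_i-1-\log\lambda_i)+\sum\omega_js_j.$$

All terms on the right are nonnegative, so each $\lambda_i$ lies in $[\frac12,\frac32]$. On that interval $\lambda-1-\log\lambda\ge\frac29(\lambda-1)^2$. Hence the Frobenius norm satisfies $\|I-A\|_F<0.11$. By the Cauchy-Schwarz inequality,

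$$|a|^2=\sum\omega_j(u_j\cdot a)\big(u_j^T(I-A)u_j-s_j\big)\le|a|\big(\|I-A\|_F+1/400\big).$$

So $|a|<0.12$, and $u\cdot(a+Au)>0.77$. This is a contradiction. ∎

To find a cut we locally maximize the product of the function and a cutoff, as is done in interior estimates for elliptic equations. Put

$$\tau=\frac1{150n},\qquad G=\frac\epsilon{\tau^2},\qquad\chi(y)=1-4|y|^2,\qquad\Phi(y)=\tilde f(y)-\tilde f(0)+G.$$

Start at the center $y=0$. Move to one of the points $y\pm\tau\chi(y)u_j$ whenever this multiplies $\Phi\chi$ by at least $1+\tau^2$.

LEMMA 5.3. *The search stops at a point $y$ with $|y|<1/2$. If $x\in K$ and $f(x)\le f(0)-G-2\epsilon$, then $y\cdot x<\frac32|y|^2$. In particular, $y\ne0$ and $(y/|y|)\cdot x<3/4$.*

*Proof.* For $|y|<1/2$ and $v=\pm\tau\chi(y)u_j$, we have $\chi(y+v)=\chi(y)(1-\alpha)$, where

$$\alpha=8y\cdot v/\chi(y)+4\tau^2\chi(y),\qquad|\alpha|\le5\tau.$$

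All trial points therefore remain in the ball $|y|<1/2$. Since $\Phi$ is bounded there, the search stops.

Write $\Phi$ and $\chi$ for the values at the final point. Then $\Phi\ge G$, and for every trial step $v$,

$$\Phi(y+v)\le\frac{1+\tau^2}{1-\alpha}\,\Phi\le\big(1+8y\cdot v/\chi+33\tau^2\big)\Phi.$$

Convexity, (5.3) and $\epsilon\le\tau^2\Phi$ now give

$$\nabla f(y)\cdot v\le\big(8y\cdot v/\chi+35\tau^2\big)\Phi.$$

Thus $w=\chi\nabla f(y)/\Phi-8y$ satisfies $|w\cdot u_j|\le35\tau$ for all $j$. By (5.4), $|w\cdot(x-y)|\le140n\tau<1$ for $x\in K$.

If $f(x)\le f(0)-G-2\epsilon$, then $\nabla f(y)\cdot(x-y)\le f(x)-f(y)\le-\Phi$. That is, $(8y+w)\cdot(x-y)\le-\chi$. Hence $8y\cdot x<8|y|^2-\chi+1=12|y|^2$. ∎

THEOREM 5.4. *For $n,\kappa\ge2$ and $Q\ge Cn^6\log^2(n\kappa)$,*

$$e_{\det}(n,\kappa,Q)\le151\,h\,n^{3/2}\sqrt\kappa.$$

*Proof.* Begin with the cube $[-R,R]^n$, where $R=\sqrt n\,\kappa+1$. It contains the unit ball $B^*$ about $x^*$, on which $f\le f(x^*)+\epsilon$. At each stage, perform the search and make the cut $(y/|y|)\cdot x\le3/4$ in the current coordinates. Stop if $y=0$, if the polytope has no interior, or after $\lfloor400n\log R\rfloor+1$ cuts. Return the center with the least value of $\tilde f$.

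Suppose every center had $f>f(x^*)+G+3\epsilon$. By Lemma 5.3, the procedure would not stop early, and $B^*$ would survive every cut. But by Lemma 5.2, the last polytope contains no ellipsoid as large as $B^*$. Hence some center has $f\le f(x^*)+G+3\epsilon$, and $f(\hat x)\le f(x^*)+G+5\epsilon$. Strong convexity gives

$$|\hat x-x^*|^2\le n\kappa\,(150^2n^2+5).$$

On the cube, $\Phi\le G+2\epsilon+2nLR^2$, so each search makes $O(n^2\log R)$ moves. Each move requires $O(n^2)$ values of $\tilde f$, and each value costs $n+1$ differences. There are $O(n\log R)$ stages, which gives the stated count. ∎

Each difference $f(z)-f(0)$ used here is a signed sum of at most $n(R+1)$ components of $\Delta f$. The method can therefore be run with $\Delta f(\cdot,h)$ alone, at a cost polynomial in $n$ and $\kappa$.

COROLLARY 5.5. *For $n,\kappa\ge2$ and $Q\ge Cn^6\log^2(n\kappa)$,*

$$\frac c{\log n\,\log Q}\le\frac{e_{\det}(n,\kappa,Q)}{h\sqrt{n\kappa}\,\min\{\sqrt\kappa,n\}}\le151.$$

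*For $n,\kappa\ge2$ and $Q\ge n\lceil6\kappa\log\kappa\rceil$,*

$$c\le\frac{e_{\rm ran}(n,\kappa,Q)}{h\sqrt{n\kappa}}\le4.$$

*Proof.* Combine Theorems 2.4, 4.3, 5.1 and 5.4 with the bound $|x^*|\le h\sqrt n\,\kappa$, which covers the case $\sqrt\kappa\le n$. ∎

We have not closed the logarithmic gap in the deterministic case, and the constants in Section 4 are far too poor for numerical use. The lower bounds are also statements about the whole class $\mathcal F$, in which the unfavorable function may depend on $h$. They do not preclude the smaller errors that central differences give when third derivatives are bounded and $h$ is small.

**References**

1. D. AZAGRA, E. LE GRUYER & C. MUDARRA (2018), "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," *J. Funct. Anal.*, v. 274, pp. 3003–3032.
2. K. BALL (1997), "An elementary introduction to modern convex geometry," *Flavors of Geometry*, Cambridge Univ. Press, pp. 1–58.
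3. I. BÁRÁNY & Z. FÜREDI (1987), "Computing the volume is difficult," *Discrete Comput. Geom.*, v. 2, pp. 319–326.
4. A. BELLONI, T. LIANG, H. NARAYANAN & A. RAKHLIN (2015), "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," arXiv:1501.07242.
5. A. S. BERAHAS, R. H. BYRD & J. NOCEDAL (2019), "Derivative-free optimization of noisy functions via quasi-Newton methods," *SIAM J. Optim.*, v. 29, pp. 965–993.
6. A. S. BERAHAS, L. CAO & K. SCHEINBERG (2026), "Stochastic and noisy oracles in smooth continuous optimization," arXiv:2610.41086.
7. P. T. BOGGS & J. E. DENNIS, JR. (1976), "A stability analysis for perturbed nonlinear iterative methods," *Math. Comp.*, v. 30, pp. 199–215.
8. S. DASGUPTA & A. GUPTA (2003), "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, v. 22, pp. 60–65.
9. P. KERGER (2026), "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335.
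10. T. LOGINOV, D. DVINSKIKH, N. TUPITSA, O. OSMANOV, Y. DORN & A. GASNIKOV (2026), "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517.
11. A. S. NEMIROVSKY & D. B. YUDIN (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
12. YU. NESTEROV & V. SPOKOINY (2017), "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, v. 17, pp. 527–566.
13. Y. PENG, Z. TANG & W. JIA (2026), "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550.
14. V. YU. PROTASOV (1996), "Algorithms for approximate calculation of the minimum of a convex function from its values," *Math. Notes*, v. 59, pp. 69–74.
15. A. RISTESKI & Y. LI (2016), "Algorithms and matching lower bounds for approximately-convex optimization," *Advances in Neural Information Processing Systems*, v. 29.
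16. M. RUDELSON & R. VERSHYNIN (2009), "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, v. 62, pp. 1707–1739.
17. S. P. TARASOV, L. G. KHACHIYAN & I. I. ERLIKH (1988), "The method of inscribed ellipsoids," *Soviet Math. Dokl.*, v. 37, pp. 226–230.
18. W. WU, H. ZHANG, C. ZHANG, Y. LI, C. ZHENG, C. FANG, H. LI & Z. LIN (2026), "Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization," arXiv:2609.18728.
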